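\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Threshold for Size-Independent Noise Tolerance of
Andronov-Hopf Oscillators with Balanced Discrete Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of $N$ noisy Andronov-Hopf oscillators that interact
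every $\tau$ time units through a balanced linear coupling with
contraction rate $\beta$. Stochastic contraction analysis bounds the
mean square synchronization error by $O(\sigma^2)$, where $\sigma$ is
the noise intensity, provided $\beta<e^{-2\tau}$. We determine how far
this condition can be relaxed, uniformly in $N$, for weak noise and
initial states near the synchronized limit cycle. The threshold
$\beta_*(\tau)$ solves an explicit algebraic equation and exceeds
$1/4$ for every $\tau$. Below it, the bound holds for a time
exponential in $N/\sigma^2$. Above it, for every small $\sigma$, there
are large directed networks with nonnegative weights whose
time-averaged mean square error exceeds a constant independent of
$\sigma$, even though their linearization contracts towards synchrony
at every step.
\end{abstract}

\section{Introduction}

Contraction theory \cite{LS98} proves synchronization by comparing the
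rate at which couplings reduce disagreement with the largest rate at
which the individual dynamics can increase it \cite{WS05}. Its
stochastic version \cite{PTS09} turns this comparison into mean square
bounds. Since the bounds do not deteriorate with the number of units,
they can explain how large synchronized populations resist noise
\cite{TSP10}.

Pham \cite{Pha08} extended the method to hybrid systems and applied it
to Andronov-Hopf oscillators coupled at the instants $k\tau$. If the
coupling multiplies the squared disagreement by at most $\beta$, his
argument bounds the mean square error by $O(\sigma^2)$ under the
condition
\begin{equation}\label{eq:old}
  \beta<e^{-2\tau}.
\end{equation}
Conditions of this type are standard for impulsive networks
\cite{LHC10}, and the continuous-coupling analogue appears in the
recent work \cite{PPR26}. For weaker directed couplings,
non-synchronized attractors can exist \cite{PPR26,ST26}, but they
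leave the synchronized cycle locally stable. Indeed, linearization, as
in \cite{PC98,Med11}, predicts an error $O(\sigma^2)$, uniformly in
the network size, for \emph{every} $\beta<1$. To our knowledge, it was
not known which rates between $e^{-2\tau}$ and $1$ keep a large noisy
network synchronized.

This paper shows that, for balanced couplings, the boundary is the
unique $\beta_*\in\,]1/4,1[$ such that
\begin{equation}\label{eq:star}
  (2\sqrt{\beta_*}-1)^3e^{2\tau}=\sqrt{\beta_*}\,(2-\sqrt{\beta_*})^3 .
\end{equation}
Section \ref{sec:model} describes the networks. In section
\ref{sec:below}, we prove that if $\beta<\beta_*$ and the noise is
weak, a network started near the synchronized cycle has error
$O(\sigma^2)$ for a time exponential in $N/\sigma^2$. Sections
\ref{sec:circuits} and \ref{sec:above} contain the main result, which
is the matching lower bound. For each $\beta>\beta_*$, we construct
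large directed networks with nonnegative weights in which noise of
variance $\sigma^2\asymp1/\log N$ already produces a time-averaged
error of order one. Section \ref{sec:comments} discusses the scope of
these results, and section \ref{sec:persp} lists open questions.

The mechanism is nonlinear, unlike the amplification of noise along
directed chains found in \cite{ZFGL19}. It uses classical tools of
reliable computation to propagate errors instead of removing them:
bundles of wires and restoring organs \cite{vN56}, and amplification
of probabilities by recursive composition \cite{MS56}. The principle
that stability under noise depends on the fate of small sets of
defects is familiar from \cite{Too80}, and the use of a spectral gap
to make such sets shrink is familiar from \cite{SS96}.

\textbf{Notations} We identify $\C$ with $\mathbb{R}^2$ and write $\D$
for real Jacobians. For $z=(z^1,\dots,z^n)\in\C^n$, let
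$m(z)=\frac1n\sum_iz^i$, $\|z\|^2=\frac1n\sum_i|z^i|^2$ and
$|z|_\infty=\max_i|z^i|$. The all-ones vector is $\one$, matrix norms
are spectral norms, and maps of $\C$ act on vectors coordinatewise.
The letters $C,c$ denote positive constants that depend only on
$(\beta,\tau)$ and may change from line to line.

\section{Hybrid oscillator networks}\label{sec:model}

Consider the hybrid system on $\C^N$
\begin{align}
  z(k\tau^+)&=\bfL z(k\tau^-)+\tfrac{\sigma_d}{\sqrt2}w_k,
  \label{eq:reset}\\
  dz^i&=(1+\ii-|z^i|^2)z^i\,dt+\tfrac{\sigma_c}{\sqrt2}dW^i,
  \label{eq:flow}
\end{align}
where (\ref{eq:flow}) holds between coupling instants. The $w_k^i$ are
standard planar Gaussian vectors, the $W^i$ are planar Brownian
motions, and all are independent. We set
$\sigma^2=\sigma_c^2+\sigma_d^2>0$; one of the two intensities may
vanish. The real matrix $\bfL$ satisfies
\begin{description}
\item[\textbf{(H1)}] it is balanced: $\bfL\one=\bfL^T\one=\one$;
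\item[\textbf{(H2)}] it has rate $\beta<1$:
  $\|\bfL y\|^2\le\beta\|y\|^2$ if $m(y)=0$.
\end{description}
Up to fixed rotations and a rescaling of $\sigma_d$, the pattern
generator of \cite{Pha08} is an instance with $N=3$ and
$\beta=3\gamma^2-3\gamma+1$, where $\gamma$ is its coupling strength.

The synchronization error $\delta$ and the distance $d$ to the
synchronized cycle are given by
\[
\delta(z)=\|z-m(z)\one\|^2,\quad d(z)^2=\delta(z)+(1-|m(z)|)^2 .
\]
Both are unchanged in the rotating frame $e^{-\ii t}z$, which we use
from now on. The drift becomes $f(z)=(1-|z|^2)z$, and
\begin{equation}\label{eq:osl}
  \langle z-z',f(z)-f(z')\rangle\le|z-z'|^2 .
\end{equation}
The noise-free flow over one period is
\[
\Phi(u)=\frac{Gu}{\sqrt{1+(G^2-1)|u|^2}},\qquad G=e^\tau .
\]
The following facts can be read from this formula.
\begin{itemize}
\item $\Phi$ commutes with rotations, is $G$-Lipschitz, has bounded
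  second derivatives, and $|\Phi|\le R=G/\sqrt{G^2-1}$.
\item Its restriction $\rho$ to $[0,\infty[$ is increasing and
  concave, with $\rho'(0)=G$, $\rho(1)=1$ and $\rho'(1)=G^{-2}$. For
  $r\ne0,1$, $\rho(r)$ lies strictly between $r$ and $1$.
\item For $u\ne0$, $\D\Phi(u)$ has the eigenvalue $\rho'(|u|)$ along
  $u$ and the strictly larger eigenvalue $\rho(|u|)/|u|$ along
  $\ii u$.
\item The iterates $\Phi^n$ converge to $\nu(u)=u/|u|$, with their
  Jacobians, at every $u\neq0$. We set $\nu(0)=0$.
\end{itemize}

Write $z_k=z(k\tau^-)$ and $\delta_k=\delta(z_k)$. Then
\begin{equation}\label{eq:chain}
  z_{k+1}=\Psi_k(\bfL z_k)=\Phi(\bfL z_k)+\xi_k .
\end{equation}
Here $\Psi_k$ applies to each coordinate an independent copy of the
random map $\Psi$ that adds the discrete noise and runs the noisy flow
for one period. The second equality defines $\xi_k$.

\begin{lemma}[and definition]\label{lem:gain}
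Let $g=\sup_{u\ne1}|\Phi(u)-1|/|u-1|$ and $\beta_*=g^{-2}$. The
supremum is attained at $u=-r_*$ for some $0<r_*<1$. Moreover,
$\beta_*$ is the unique solution of (\ref{eq:star}) in $]1/4,1[$, and
$\beta_*>e^{-2\tau}$.
\end{lemma}

\textbf{Proof} One has
\[
|re^{\ii\phi}-1|^2=(1-r)^2\cos^2\tfrac\phi2+(1+r)^2\sin^2\tfrac\phi2
\]
and $|1-\rho(r)|\le|1-r|$. Hence $g=\max_{r\ge0}(1+\rho(r))/(1+r)$,
and the maximum is attained in $]0,1[$, where $\rho(r)>r$. Since
$\rho'=\rho(1-\rho^2)/(r(1-r^2))$, the equation $\rho'(1+r)=1+\rho$
for a critical point reads $\rho(1-\rho)=r(1-r)$. Thus $\rho=1-r$.
With $s=1/g$ we obtain $r=(2s-1)/(1+s)$ and $\rho=(2-s)/(1+s)$, so
that $1/2<s<1$ and
\[
G^2=\frac{\rho^2(1-r^2)}{r^2(1-\rho^2)}
=s\Big(\frac{2-s}{2s-1}\Big)^3 .
\]
The last expression decreases from $\infty$ to $1$ on $]1/2,1[$.
Finally, $g<\rho(r_*)/r_*\le G$. $\Box$

\begin{lemma}[Effect of noise over one period]\label{lem:noise}
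Let $u,v\in\C^n$, $\xi=\Psi(u)-\Phi(u)$ and $a=\frac12e^{-3\tau}$.
\begin{description}
\item[(i)] $\E\exp(a|\xi^i|^2/\sigma^2)\le e$. Consequently
  $\E|\xi^i|^2\le\sigma^2/a$, $\E\|\xi\|^4\le C\sigma^4$ and, if
  $\sigma^2\le ax^2/2$,
  \[
  \Prob(\|\xi\|>x)\le\exp(-nax^2/2\sigma^2).
  \]
\item[(ii)] For a given realization of the noise, $\Psi$ is
  $G$-Lipschitz in each coordinate. Changing the intensities by
  $\Delta\sigma_c,\Delta\sigma_d$ changes each coordinate of $\Psi(u)$
  by at most $G(|\Delta\sigma_c|+|\Delta\sigma_d|)$ in $L^2$.
\item[(iii)] If $|u|_\infty,|v|_\infty\le2$, then the event
  $\|\Psi(u)-\Phi(v)\|^2\le2\sigma^2/a$ has probability at least
  $\frac14\exp(-Cn\|u-v\|^2/\sigma^2)$, where $C$ depends only on
  $\tau$.
\end{description}
\end{lemma}

\textbf{Proof} (i) Let $\Delta(t)$ be the difference between the noisy
and noise-free trajectories of one oscillator. Put
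$\alpha(t)=\frac12e^{-3t}$ and $X=\exp(\alpha|\Delta|^2/\sigma^2)$.
Then $\E X(0^+)\le2$. By It\^o's formula and (\ref{eq:osl}), the drift
of $X$ is at most
\[
X\big[(\dot\alpha+2\alpha+\alpha^2)|\Delta|^2/\sigma^2+\alpha\big]
\le\alpha X .
\]
Localization and Fatou's lemma give $\E X(\tau)\le2e^{1/6}<e$. The
moment bounds follow, and the tail bound follows from independence and
Markov's inequality.

(ii) The first claim follows from (\ref{eq:osl}), since the noise
cancels in the difference of two trajectories. For the second, the
mean square difference $y$ satisfies $y(0^+)=(\Delta\sigma_d)^2$ and
$\dot y\le2y+(\Delta\sigma_c)^2$.

(iii) If $\sigma_d\ge\sigma_c$, shift $w$ by $\sqrt2(v-u)/\sigma_d$,
which turns $\Psi(u)$ into $\Psi(v)$. Otherwise, let $x,x'$ be the
noise-free trajectories from $u,v$, let $y=x+(t/\tau)(x'-x)$, and let
$h=\dot y-f(y)$. These curves stay in the disc of radius $2$, so
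$|h^i|\le C|u^i-v^i|$. After adding the drift $\sqrt2h/\sigma_c$ to
$W$, the proof of (i) applies to the difference between the noisy
trajectory and $y$, which ends at $\Phi(v)$.

In both cases, the event has probability at least $1/2$ under the
shifted law. The shift is deterministic, so its Cameron-Martin density
$Z$ satisfies $\E Z^2\le\exp(Cn\|u-v\|^2/\sigma^2)$. The
Cauchy-Schwarz inequality concludes. $\Box$

\textbf{Remark} Equation (\ref{eq:chain}) gives
$\sqrt{\delta_{k+1}}\le G\sqrt{\beta\delta_k}+\|\xi_k\|$, which
recovers the $O(\sigma^2)$ bound of \cite{Pha08} under (\ref{eq:old}).
The factor $G$ accounts for all pairs of states, whereas $g$ accounts
only for pairs with one state on the limit cycle.

\section{Below the threshold}\label{sec:below}

\begin{theorem}[Persistence of synchronization]\label{th:below}
Let $\beta<\beta_*(\tau)$. There exist $C,c,d_0,\sigma_0>0$ and
$\theta<1$, depending only on $(\beta,\tau)$, with the following
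property. For every $N$, every $\bfL$ satisfying \textbf{(H1)} and
\textbf{(H2)}, every $\sigma\le\sigma_0$, every $z_0$ with
$d(z_0)\le d_0$ and every $k\ge0$,
\begin{equation}\label{eq:below}
  \E\delta_k\le C\big(\sigma^2+\theta^{2k}d(z_0)^2
  +ke^{-cN/\sigma^2}\big).
\end{equation}
\end{theorem}

\textbf{Proof} Choose $\kappa\ge1$ with $g/\kappa+G^{-2}<1$, and let
\[
V(z)=\eta+\kappa\alpha,\qquad \eta=\sqrt{\delta(z)},\quad
\alpha=\big|1-|m(z)|\big| .
\]
After a rotation we may assume $m=m(z)\ge0$. By \textbf{(H1)} and
\textbf{(H2)}, $\bfL z=m\one+y$ with $m(y)=0$ and
$\|y\|\le\sqrt\beta\,\eta$. For $z'=\Phi(\bfL z)$, lemma
\ref{lem:gain} yields
\[
\sqrt{\delta(z')}\le\|z'-\one\|\le g(\alpha+\sqrt\beta\,\eta).
\]
Since $m(y)=0$, Taylor's formula gives $|m(z')-\rho(m)|\le C\eta^2$.
Also, $|1-\rho(m)|\le G^{-2}\alpha+C\alpha^2$. Therefore
\[
V(z')\le g\sqrt\beta\,\eta+(g/\kappa+G^{-2})\kappa\alpha+CV(z)^2 .
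\]
As $g\sqrt\beta<1$, there are $\theta<1$ and $v_0>0$ such that
$V(z')\le\theta V(z)$ whenever $V(z)\le v_0$.

The function $V$ is $(1+\kappa)$-Lipschitz and $V\le(1+\kappa)d$. Take
$d_0=v_0/(1+\kappa)$, and let $\Omega$ be the event that
$\|\xi_t\|\le(1-\theta)d_0$ for all $t<k$. On $\Omega$, induction
gives $V(z_t)\le v_0$ for $t\le k$, and
\[
\sqrt{\delta_k}\le(1+\kappa)\Big(\theta^kd(z_0)
+\sum_{t<k}\theta^{k-1-t}\|\xi_t\|\Big).
\]
By lemma \ref{lem:noise}(i) and Minkowski's inequality, this
contributes the first two terms of (\ref{eq:below}). For small
$\sigma_0$, the same lemma gives
$\Prob(\Omega^c)\le ke^{-2cN/\sigma^2}$. Since
$\delta_k\le(R+\|\xi_{k-1}\|)^2$, the Cauchy-Schwarz inequality bounds
the contribution of $\Omega^c$ by the third term. $\Box$

\textbf{Remark} The third term is $O(\sigma^2)$ for
$k\le e^{cN/2\sigma^2}$. The proof allows $\bfL$ to depend on $k$ and
to have negative entries.

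\section{Discrete circuits}\label{sec:circuits}

Assume now $\beta_*<\beta<1$. This section deals with noise-free
oscillators that have access to a reference oscillator held at $1$. A
\emph{layer} is a map
\[
z\mapsto\Phi\big(\one+\bfK(z-\one)\big),
\]
where $\bfK$ is a rectangular nonnegative matrix with row sums at most
$1$. Its output coordinates are called \emph{cells}. A \emph{circuit}
is a composition of layers. We need three circuits: one that
transports a defect using weak couplings, one that accepts the defect
from either of two sources, and one that corrects its shape.

\subsection{Transporting a defect}

\begin{lemma}[Wire]\label{lem:wire}
There is a nonreal $u_*$, with $|u_*|<1$ and $\mathrm{Re}\,u_*<0$,
such that the \emph{pulse} $\bfp=(\omega,\bar\omega)$, where
$\omega=\Phi(u_*)$, is a fixed point of a layer $\mathsf W$. The
matrix of $\mathsf W$ has norm, row sums and column sums all equal to
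some $\chi<\sqrt\beta$.
\end{lemma}

\textbf{Proof} Set $\chi=(1-\mathrm{Re}\,u_*)/(1-\mathrm{Re}\,\omega)$,
$\chi'=|u_*|/|\omega|$ and
\[
\bfK=\frac12\begin{pmatrix}\chi+\chi'&\chi-\chi'\\
\chi-\chi'&\chi+\chi'\end{pmatrix}.
\]
Then $\one+\bfK(\bfp-\one)=(u_*,\bar u_*)$. At $u_*=-r_*$ one has
$0<\chi'<\chi=1/g<\sqrt\beta$. The strict inequalities persist for
nearby nonreal $u_*$. $\Box$

Note that $0$ is interior to the triangle with vertices
$1,\omega,\bar\omega$.

\subsection{Merging and correcting defects}

Let $\sF_0$ be the convex hull of the constant function $1$ and the
coordinate functions on the input space. Let $\sF_{\ell+1}$ be the
convex hull of $\{\Phi\circ h:h\in\sF_\ell\}$. By placing circuits
side by side, one sees that $(\Phi\circ h_1,\Phi\circ h_2)$ is a
circuit with $\ell+1$ layers whenever $h_1,h_2\in\sF_\ell$.

\begin{lemma}[and definition]\label{lem:limit}
Let $\pi$ be a real-linear map from smooth functions to a
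finite-dimensional space, such that $\pi(\Phi\circ h)=\hat\Phi(\pi h)$
for a continuous map $\hat\Phi$. The \emph{limit set} $S$ consists of
the points whose distance to $\pi(\sF_\ell)$ tends to $0$ as
$\ell\to\infty$. It is closed and convex, and $\hat\Phi(S)\subset S$.
Each interior point of $S$ belongs to $\pi(\sF_\ell)$ for all large
$\ell$.
\end{lemma}

\textbf{Proof} The sets $\pi(\sF_\ell)$ are convex and $\hat\Phi$ maps
each of them into the next, which gives the first assertions. An
interior point of $S$ is interior to a simplex with vertices in $S$.
It remains in the simplex when the vertices are replaced by close
enough points of $\pi(\sF_\ell)$. $\Box$

\begin{lemma}[OR gate]\label{lem:or}
There is a circuit $\mathsf O:\C^2\times\C^2\to\C^2$ with
$\mathsf O(\bfp,\one)=\mathsf O(\one,\bfp)=\bfp$.
\end{lemma}

\textbf{Proof} Take $\pi h=(h(\bfp,\one),h(\one,\bfp))\in\C^2$, so
that $\hat\Phi=\Phi$. Being closed and invariant, $S$ is stable under
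the normalization $(x,y)\mapsto(\nu(x),\nu(y))$.

If $|\zeta|=1$, then $(t\zeta,1)\in\pi(\sF_0)$ for small $t>0$.
Iterating $\Phi$ gives $(\zeta,1)\in S$. Symmetrically,
$(1,\zeta')\in S$ for $|\zeta'|=1$. Normalizing the midpoints of these
points gives all $(e^{\ii\phi},e^{\ii\phi'})$ with
$|\phi|,|\phi'|<\pi/2$. Hence $S$ contains the product of two closed
right half-discs, and in particular the points $(1,0)$, $(\pm\ii,0)$,
$(0,1)$ and $(0,\pm\ii)$.

Normalize now $t(-1,1)+(1-t)(0,\pm\ii)$ and let $t\downarrow0$. This
gives $(-1,\pm\ii)\in S$, so $(-1,0)\in S$. Symmetrically,
$(0,-1)\in S$. Thus $S$ contains a neighborhood of the origin. By
normalization and convexity, it contains the product of two closed
unit discs.

For large $\ell$, lemma \ref{lem:limit} provides $h_1,h_2\in\sF_\ell$
with $\pi h_1=(u_*,u_*)$ and $\pi h_2=(\bar u_*,\bar u_*)$. Take
$\mathsf O=(\Phi\circ h_1,\Phi\circ h_2)$. $\Box$

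\begin{lemma}[Corrector]\label{lem:corr}
There is a circuit $\mathsf C:\C^2\to\C^2$ with $\mathsf C(\bfp)=\bfp$
and $\D\mathsf C(\bfp)=0$.
\end{lemma}

\textbf{Proof} Take
$\pi h=(h(\bfp),\D h(\bfp))\in\C\times\mathbb{R}^{2\times4}$, so that
$\hat\Phi(x,A)=(\Phi(x),\D\Phi(x)A)$. For $|\zeta|=1$, choose
$h\in\sF_0$ with $h(\bfp)=t\zeta$, $t>0$. Then $\pi(\Phi^\ell\circ h)$
converges to a point $(\zeta,A_\zeta)\in S$.

Let $\sK$ be the set of $A$ such that $S$ contains a ray with
direction $(0,A)$. Since $S$ is closed and convex, it then contains
the parallel ray from each of its points, and $\sK$ is a closed convex
cone. We show that $\sK=\mathbb{R}^{2\times4}$.

Applying $\hat\Phi$ to rays from $(\zeta,A_\zeta)$ gives
$\D\Phi(\zeta)\sK\subset\sK$. The powers of $\D\Phi(\zeta)$ tend to
the orthogonal projection on $\ii\zeta\mathbb{R}$. Therefore
$\Pi_\phi\sK\subset\sK$ for all $\phi$, where $\Pi_\phi$ is the
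projection on $e^{\ii\phi}\mathbb{R}$. Products of such matrices can
reverse signs (compare \cite{Bal67}):
\[
\Pi_\phi\Pi_{\phi+2\pi/3}\Pi_{\phi+\pi/3}\Pi_\phi=-\tfrac18\Pi_\phi .
\]
Since $-A=-\Pi_0A-\Pi_{\pi/2}A$, the cone $\sK$ is a linear space. It
is thus stable under left multiplication by the algebra generated by
the $\Pi_\phi$, which is all of $\mathbb{R}^{2\times2}$.

Suppose next that $(0,A)\in\pi(\sF_\ell)$. Then $\pi(\sF_{\ell+n})$
contains $(0,G^nA)$ and $(1,0)$. For $\lambda\ge0$ and large $n$, it
therefore contains $(1-\lambda G^{-n},\lambda A)$. Letting
$n\to\infty$ shows that $A\in\sK$.

Since $\mathrm{Re}\,\omega<0$, for $\ell=0,1$ some convex combination
of $1$ and $\frac12(\Phi^\ell(z^1)+\Phi^\ell(z^2))$ vanishes at
$\bfp$. Let $A_0,A_1\in\sK$ be the two Jacobians. Write a tangent
vector at $\bfp$ as
$((x_1+\ii y_1)\omega,(x_2+\ii y_2)\bar\omega)$, and set
\[
X=x_1\omega+x_2\bar\omega,\qquad Y=\ii(y_1\omega+y_2\bar\omega).
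\]
Up to positive factors, its images under $A_0$ and $A_1$ are $X+Y$ and
$\mu_1X+\mu_2Y$, where $\mu_1\ne\mu_2$ are the eigenvalues of
$\D\Phi(\omega)$. If both vanish, then $X=Y=0$. The vector is then
zero, because $\omega$ and $\bar\omega$ are independent over
$\mathbb{R}$. So the rows of $A_0$ and $A_1$ span $\mathbb{R}^4$, and
$\sK=\mathbb{R}^{2\times4}$.

It follows that $S$ contains every $(x,A)$ with $|x|\le1$. The points
$(u_*,0)$ and $(\bar u_*,0)$ are interior, and we conclude as in lemma
\ref{lem:or}. $\Box$

\section{Above the threshold}\label{sec:above}

\begin{theorem}[Desynchronization by weak noise]\label{th:above}
Let $\beta_*(\tau)<\beta<1$. There exist $C,c,\sigma_0>0$, depending
only on $(\beta,\tau)$, with the following property. For all integers
$J\ge C$ and $N\ge e^{CJ}$, there are a nonnegative $N\times N$ matrix
$\bfL$ satisfying \textbf{(H1)} and \textbf{(H2)} and an integer
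$T\le CJ$ such that
\begin{equation}\label{eq:above}
  \frac1{2T}\sum_{t=k}^{k+2T-1}\E\delta_t\ge c
\end{equation}
for all noise intensities with $C/J\le\sigma^2\le\sigma_0^2$. This
holds for every $k\ge0$ if $d(z_0)=0$, and for all sufficiently large
$k$ if $z_0$ is arbitrary.
\end{theorem}

The network consists of a large reservoir, which supplies the
reference, and of many trees. Noise occasionally creates a pulse at a
leaf. As long as most outputs in a tree are close to the reference,
the probability of a pulse grows geometrically with the height. This
cannot continue at every level of a tall tree.

\textbf{Proof} \emph{Step 1: a module with weak couplings.} We realize
a circuit by replacing each cell with a group of oscillators. A weight
$K_{vv'}$ is split equally among the members of group $v'$, so that
all members of group $v$ receive the same input. Suppose that the
groups of a layer have a common size, equal to $q$ times the common
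size of its input groups. Then the row sums of the layer's matrix are
unchanged, its column sums are multiplied by $q$, and its norm is
multiplied by $\sqrt q$.

Fix $s$ with $\chi<s<\sqrt\beta$. We require every layer to have norm
at most $s$ and column sums at most $1$. For $\mathsf W$, this allows
a rational ratio $q>1$. For the $\ell$ layers of $\mathsf O$ and
$\mathsf C$, it allows all ratios up to some rational $q_0>0$. Choose
$n$ with $q^nq_0^\ell\ge4$ and define the \emph{module}
\[
\mathsf M=\mathsf C\circ\mathsf W^n\circ\mathsf O,
\]
which has $H=n+\ell$ layers. Decrease one ratio so that the product of
the ratios is exactly $4$. Choose the input group size $n_0$ so that
all sizes are integers.

The module maps $(\bfp,\one)$ and $(\one,\bfp)$ to $\bfp$, with zero
Jacobian at both points. So for some $\eps\in\,]0,1/2]$, it maps the
closed $|\cdot|_\infty$-balls of radius $\eps$ around them into the
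ball of radius $\eps/2$ around $\bfp$. As layers are Lipschitz, there
is $\eps_1>0$ with the following property.
\begin{description}
\item[\textbf{(M)}] If the input is within $\eps$ of $(\bfp,\one)$ or
  $(\one,\bfp)$, and the value of every cell is perturbed by at most
  $\eps_1$, then the output is within $\eps$ of $\bfp$.
\end{description}
Fix $0<\eps_2\le\eps/2$ with $(G+4R)\eps_2\le\eps_1/2$.

\emph{Step 2: random trees.} A tree of height $0$ consists of two
output groups of $n_0$ oscillators, which receive only the reference.
A random tree of height $j+1$ is a module, with all sizes multiplied
by $4^j$, whose first input is the output of a random tree of height
$j$. According to a fair coin, its second input is either the
reference or the output of an independent random tree of height $j$.

A tree of height $j$ has two output groups of size $n_04^j$, and at
most $B4^j$ oscillators for a constant $B$. Let $\bfK$ be the matrix
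of weights between its oscillators. Each group feeds at most one
layer, so $\bfK$ is block diagonal up to separate permutations of rows
and columns. Thus $\|\bfK\|\le s$, and the row and column sums of
$\bfK$ are at most $1$.

Let $t_j=1+jH$ and $T=t_J$. Given a deterministic sequence
$\bfr=(r_0,\dots,r_T)$, the tree \emph{driven by} $\bfr$ obeys
\begin{equation}\label{eq:driven}
  z_{t+1}=\Psi_t\big(\bfK z_t+r_t(\one-\bfK\one)\big).
\end{equation}
For a tree $\sT$ of height $j\le J$, let $X\in\C^2$ be the means of
the output groups at time $t_j$. They do not depend on the initial
state. Put
\[
Y=\min(1,|X-r_{t_j}\one|_\infty),\qquad F(\sT,\bfr)=\E Y,
\]
the expectation being over the noise.

The inputs in (\ref{eq:driven}) are convex combinations. Lemma
\ref{lem:noise}(ii) and induction on $t$ therefore show that $Y$ is
pathwise $e^{CJ}$-Lipschitz in $\bfr$, and that $F$ is
$e^{CJ}$-Lipschitz in $(\bfr,\sigma_c,\sigma_d)$.

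\emph{Step 3: amplification of rare pulses.} Call $\bfr$ \emph{slow}
if $||r_t|-1|\le\eps_2$ and $|r_{t+1}-r_t|\le2\eps_2$ throughout. Fix
such a sequence. We say that a tree of height $j$ \emph{fires} if
$X/\nu(r_{t_j})$ is within $\eps$ of $\bfp$, and that it is
\emph{quiet} if this vector is within $\eps$ of $\one$. These events
are disjoint, since $|\omega-1|>1$. Let $P_j$ be the probability of
firing and $Q_j$ the probability of not being quiet, over both the
tree and the noise.

Apply lemma \ref{lem:noise}(iii) to a tree of height $0$, with $v$
equal to $\nu(r_1)u_*$ on one group and $\nu(r_1)\bar u_*$ on the
other. For small $\sigma_0$, this gives $P_0\ge e^{-C/\sigma^2}$.

Let $x_t$ be the vector of group means entering a layer at time $t$,
divided by $\nu(r_t)$. If the layer has cell matrix $\bfK'$, its own
normalized means at time $t+1$ are
\[
\frac{\nu(r_t)}{\nu(r_{t+1})}\,
\Phi\big(|r_t|\one+\bfK'(x_t-|r_t|\one)\big)+\zeta_t,
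\]
where $\zeta_t$ consists of rotated group means of $\xi_t$. This
differs from the ideal value $\Phi(\one+\bfK'(x_t-\one))$ by at most
$(G+4R)\eps_2+|\zeta_t|_\infty$. A module has a fixed number of cells.
So for small $\sigma_0$, conditionally on the past at time $t_j$,
lemma \ref{lem:noise}(i) shows that with probability at least $0.9$
all the perturbations in \textbf{(M)} are at most $\eps_1$.

On this event, a tree of height $j+1$ fires if its only subtree fires,
or if one of its two subtrees fires and the other is quiet. By
independence,
\[
P_{j+1}\ge0.9\big(\tfrac12P_j+P_j(1-Q_j)\big)
=0.9\big(\tfrac32-Q_j\big)P_j .
\]
For $0\le Q\le1$, concavity gives
\[
\log\big(0.9(\tfrac32-Q)\big)\ge\log1.35-Q\log3\ge0.3-1.1\,Q .
\]
If $\sigma^2\ge C_1/J$ with $C_1$ large enough, then
$\log P_0\ge-0.08J$. Since $P_J\le1$, we obtain
$\sum_{j<J}Q_j\ge J/5$. A tree that is not quiet has $Y\ge\eps/2$.
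Writing $\sT_j$ for the random tree of height $j$, we conclude that
\begin{equation}\label{eq:annealed}
  \frac1J\sum_{j<J}\E F(\sT_j,\bfr)\ge\frac\eps{10}.
\end{equation}

\emph{Step 4: a fixed list of trees.} Draw independently $J^2$ trees
of each height $j<J$, forming a list $\mathcal L$ of $J^3$ trees. The
triples $(\bfr,\sigma_c,\sigma_d)$ with $\bfr$ slow and
$C_1/J\le\sigma^2\le\sigma_0^2$ lie in a cube of bounded side in
$\mathbb{R}^{2T+4}$. By step 2, this set has a net of $e^{CJ^2}$
points that approximates every $F(\sT,\cdot)$ within $\eps/40$.

At each point of the net, (\ref{eq:annealed}) and Hoeffding's
inequality show that the average of $F$ over $\mathcal L$ is below
$3\eps/40$ with probability at most $e^{-cJ^3}$. For large $J$, we can
therefore fix a list such that, for all these triples,
\begin{equation}\label{eq:list}
  \frac1{J^3}\sum_{\sT\in\mathcal L}F(\sT,\bfr)\ge\frac\eps{20}.
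\end{equation}

\emph{Step 5: the network.} Let $\vartheta\le1/2$ be a small positive
constant, fixed in step 6. Take
$\lfloor\vartheta^2N/(B4^jJ^3)\rfloor$ copies of each tree of height
$j$ in $\mathcal L$. They contain $N'\le\vartheta^2N$ oscillators. The
remaining $N_0=N-N'$ oscillators form the \emph{reservoir}. Let $\bfK$
now be the direct sum of the matrices of all the copies, and define
\[
\bfL=\begin{pmatrix}\bfK&\mathbf a\one^T/N_0\\
\one\mathbf b^T/N_0&\mu\one\one^T/N_0\end{pmatrix},
\]
where $\mathbf a=\one-\bfK\one$, $\mathbf b=\one-\bfK^T\one$ and
$\mu=1-\one^T\mathbf a/N_0$.

The entries of $\mathbf a$ and $\mathbf b$ lie in $[0,1]$ and have
equal sums. Hence $\bfL$ is nonnegative and satisfies \textbf{(H1)}.
Each off-diagonal block has norm at most $\sqrt{N'/N_0}$. If $m(y)=0$,
the sum of $y$ over the reservoir is minus its sum over the trees, so
the last block contributes at most $\sqrt{N'/N_0}\,\|y\|$. Thus
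$\|\bfL y\|\le(s+5\vartheta)\|y\|$, and \textbf{(H2)} holds for small
$\vartheta$.

Let $b_k$ be the mean of $z_k$ over the reservoir. From time $k$ on,
each copy obeys (\ref{eq:driven}) with the random sequence
$\bfr^{(k)}=(b_k,\dots,b_{k+T})$.

\emph{Step 6: the reservoir is usually slow.} We claim that
\begin{equation}\label{eq:slow}
  \Prob(\bfr^{(k)}\text{ is slow})\ge1/2
\end{equation}
for the values of $k$ in the theorem. The common input of the
reservoir oscillators differs from $b_k$ by at most
$4\vartheta\|z_k\|$, by the Cauchy-Schwarz inequality. So if
$\|z_k\|\le R+1$ and $\|\xi_k\|\le x$, where $\vartheta\le x\le1$,
then
\begin{equation}\label{eq:res}
  \|z_{k+1}\|\le R+1,\qquad|b_{k+1}-\Phi(b_k)|\le C_0x,
\end{equation}
with $C_0=4G(R+1)+2$.

Let $\sG$ be the set of states with $\|z\|\le R+1$ and
$||b|-1|\le\eps_2$. Fix $x_0\in\,]0,1]$ such that
$2C_0x_0\le|\rho(r)-r|$ at $r=1\pm\eps_2$, and take
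$\vartheta\le x_0$ and $\sigma_0^2\le a\vartheta^2/2$. If $z_k\in\sG$
and $\|\xi_k\|\le x_0$, then (\ref{eq:res}) gives $z_{k+1}\in\sG$ and
$|b_{k+1}-b_k|\le2\eps_2$. The conditional probability that
$\|\xi_k\|>x_0$ is at most
\[
p_{\rm out}=\exp(-Nax_0^2/2\sigma^2)\le e^{-N}.
\]

We next bound from below the probability of entering $\sG$. Let
$A=4C_0/(G-1)$. The function $\rho(r)-r$ is concave with slope $G-1$
at $0$. For small $\vartheta$, it is therefore at least
$2C_0\vartheta$ on $[A\vartheta,1-\eps_2]$ and at most
$-2C_0\vartheta$ on $[1+\eps_2,\infty[$.

Call a step \emph{mild} if $\|\xi\|\le\vartheta$; this has conditional
probability at least $1/2$. Start from a state with $\|z\|\le R+1$ and
$|b|\ge A\vartheta$. By (\ref{eq:res}), as long as $|b|$ is outside
$[1-\eps_2,1+\eps_2]$, a mild step moves it by at least $C_0\vartheta$
towards this interval, without jumping over it. A number of mild steps
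depending only on $\vartheta$ and $\tau$ thus leads to $\sG$, and
further mild steps stay in $\sG$.

From an arbitrary state, one mild step gives $\|z\|\le R+1$. If then
$|b|<A\vartheta$, apply lemma \ref{lem:noise}(iii) to the reservoir
with $v=A\vartheta\one$, and lemma \ref{lem:noise}(i) to the other
oscillators. With probability at least
$\frac18\exp(-C_2\vartheta^2N/\sigma^2)$, where $C_2$ depends only on
$\tau$, the next state has $\|z\|\le R+1$ and
$|b|\ge\rho(A\vartheta)-\vartheta\ge A\vartheta$.

Hence, for some $k_0=k_0(\vartheta,\tau)$, every state leads to $\sG$
after exactly $k_0$ steps with probability at least
\[
p_{\rm in}=2^{-k_0-2}\exp(-C_2\vartheta^2N/\sigma^2).
\]
We now fix $\vartheta$, small enough for all the above and for
$C_2\vartheta^2\le ax_0^2/4$. This is possible because $x_0$ does not
depend on $\vartheta$. Then
$k_0p_{\rm out}/p_{\rm in}\le Ce^{-N/2}$.

The numbers $h_k=\Prob(z_k\notin\sG)$ satisfy
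\[
h_{k+k_0}\le(1-p_{\rm in})h_k+k_0p_{\rm out},
\]
so $\limsup_kh_k\le k_0p_{\rm out}/p_{\rm in}$. If $d(z_0)=0$, then
$z_0\in\sG$, so $h_k\le k_0p_{\rm out}$ for $k<k_0$ and
$h_k\le k_0p_{\rm out}/p_{\rm in}$ for all $k$. Finally, $\bfr^{(k)}$
is slow with probability at least $1-h_k-Tp_{\rm out}$. This proves
(\ref{eq:slow}) for $N\ge e^{CJ}$.

\emph{Step 7: conclusion.} The reservoir depends on the noise in the
trees, so (\ref{eq:list}) does not apply directly. Fix $k$ as in the
theorem, and fix one copy of a tree $\sT$. Let $\tilde z$ be the
process obtained by replacing the noise of this copy, from step $k$
on, with independent noise. Its reservoir sequence $\tilde\bfr^{(k)}$
has the same law as $\bfr^{(k)}$, and is independent of the noise that
was replaced.

By lemma \ref{lem:noise} and $\|\bfL\|\le1$, for $t\ge k$,
\[
\E\|z_{t+1}-\tilde z_{t+1}\|\le G\,\E\|z_t-\tilde z_t\|
+C\sqrt{4^J/N}.
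\]
Thus $\E|\bfr^{(k)}-\tilde\bfr^{(k)}|_\infty\le e^{CJ}/\sqrt N$.
Compare the copy with the same tree driven by $\tilde\bfr^{(k)}$ and
by the original noise. The pathwise Lipschitz bound of step 2 shows
that, in the actual network,
\begin{equation}\label{eq:decouple}
  \E Y\ge\E F(\sT,\bfr^{(k)})-e^{CJ}/\sqrt N .
\end{equation}

Let $X_t$ be the output means of a copy at time $t$, and let
$y_\sT(t)$ be the average of $\E|X_t-b_t\one|_\infty$ over the copies
of $\sT$. Take the constant in $N\ge e^{CJ}$ so large that the last
term of (\ref{eq:decouple}) is below $\eps/200$ in absolute value.
With $j(\sT)$ the height of $\sT$, (\ref{eq:list}), (\ref{eq:slow})
and (\ref{eq:decouple}) yield
\begin{equation}\label{eq:diag}
  \frac1{J^3}\sum_{\sT\in\mathcal L}y_\sT(k+t_{j(\sT)})
  \ge\frac\eps{50}.
\end{equation}

On the other hand, $|b_t-m(z_t)|\le\sqrt{2\delta_t}$, so
$\frac1N\sum_i|z_t^i-b_t|\le3\sqrt{\delta_t}$. A tree of height $j$
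has at least $\vartheta^2N/(2B4^jJ^3)$ copies, with output groups of
size $n_04^j$. Hence
\[
3\,\E\sqrt{\delta_t}\ge\frac{n_0\vartheta^2}{2B}\cdot
\frac1{J^3}\sum_{\sT\in\mathcal L}y_\sT(t).
\]
Summing (\ref{eq:diag}) over the starting times $k,\dots,k+T-1$ now
gives $\sum_{t=k}^{k+2T-1}\E\sqrt{\delta_t}\ge cT$. Jensen's
inequality yields (\ref{eq:above}). $\Box$

\section{Comments}\label{sec:comments}

\subsection{The worst-case error jumps at the threshold}

The two theorems can be stated for a single quantity. Let
\[
\mathcal E=\sup_{k\ge0}\ \limsup_{N\to\infty}\ \sup_{\bfL}\
\E\delta_k,
\]
where $z_0=\one$ and $\bfL$ ranges over the matrices satisfying
\textbf{(H1)} and \textbf{(H2)}.

\begin{corollary}
For all sufficiently small $\sigma>0$, one has
$\mathcal E\le C\sigma^2$ if $\beta<\beta_*$, and $\mathcal E\ge c$ if
$\beta_*<\beta<1$. The same holds if $\bfL$ is required to be
nonnegative.
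\end{corollary}

\textbf{Proof} For the first claim, let $N\to\infty$ in
(\ref{eq:below}). For the second, fix $J\ge C/\sigma^2$ in theorem
\ref{th:above}. Some time $t\le2CJ$ then satisfies $\E\delta_t\ge c$
for infinitely many $N$. $\Box$

\subsection{Comparison with the contraction condition}

By (\ref{eq:star}), $\beta_*=1-\tau/2+O(\tau^2)$ as $\tau\to0$. The
required gap $1-\beta$ is thus asymptotically four times smaller than
in (\ref{eq:old}). As $\tau\to\infty$, $\beta_*$ decreases to $1/4$.
\begin{center}
\begin{tabular}{c|ccc}
$\tau$&$0.1$&$1$&$5$\\\hline
$e^{-2\tau}$&$0.819$&$0.135$&$0.000045$\\
$\beta_*$&$0.951$&$0.620$&$0.272$
\end{tabular}
\end{center}
In particular, theorem \ref{th:below} applies to every dwell-time when
$\beta\le1/4$, with constants that depend on $\tau$. An example is
averaging over neighbors in a nonbipartite Ramanujan graph of degree
$D\ge15$, for which one can take $\beta=4(D-1)/D^2<1/4$.

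Unlike the bound of \cite{Pha08}, (\ref{eq:below}) restricts the
initial state, and some restriction is necessary. If
$\beta>e^{-2\tau}$, the equation $\rho(\sqrt\beta x)=x$ has a positive
root. The state $(x,-x)$ is then a noise-free fixed point for the
balanced $2\times2$ matrix with second eigenvalue $\sqrt\beta$.
Letting $\sigma\to0$ and then $k\to\infty$ shows that (\ref{eq:below})
cannot hold from this state.

\subsection{Limits of linearization}

For every $\beta<1$, the linearization at the synchronized cycle
multiplies $\sqrt\delta$ by at most $\sqrt\beta$ per step, since
$\|\D\Phi(1)\|=1$. The networks of theorem \ref{th:above} are
therefore linearly stable and show no transient linear growth. Their
failure comes from rare excursions, which place small groups of
oscillators on the opposite side of the cycle. The gain $g$ decides
whether a coupling of rate $\beta$ can pass such a defect on to larger
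and larger groups.

\section{Perspectives}\label{sec:persp}

The following questions are not settled here:
\begin{itemize}
\item the behavior at $\beta=\beta_*$,
\item the threshold for a size-independent bound in the stationary
  regime; it lies between $e^{-2\tau}$ and $\beta_*$ by \cite{Pha08}
  and theorem \ref{th:above}, but theorem \ref{th:below} covers only
  exponentially long times,
\item the thresholds for symmetric or bounded-degree networks, since
  our examples are directed and dense,
\item the extension to continuous couplings and to other oscillators.
\end{itemize}

\end{document}
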